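# Counting Linear Extensions by Relaxation: The Limits of Exponential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxation Monte Carlo estimates the number of linear extensions of a partial order by dropping constraints until exact counting and sampling become feasible, and then measuring how often a sample obeys the dropped constraints. We determine, up to a constant factor in the exponent, how many samples the best tractable relaxation of an $n$-element order needs in the worst case. If dynamic programming with the standard reduction rules may solve $2^k$ subproblems, where $\log n+2\le k\le cn$ for a small constant $c$, the answer is $2^{\Theta(n\log\log(n/k))}$. Relaxations from any fixed hereditary class with $2^{O(n\log n)}$ members, such as series–parallel orders or orders of bounded dimension, need $2^{\Omega(n\log\log n)}$ samples. Trees need $(\Theta(\log n))^n$. For orders of height $h$, with $n$ and $n/k$ large enough in terms of $h$, none of these options improves the worst case of a greedy partition into chains by more than a constant factor per element.

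## 1 Introduction

A linear extension of a partially ordered set, or *poset*, is a ranking of its elements that respects all of its ordering constraints. The number $\ell(P)$ of linear extensions of a poset $P$ is needed in sorting, planning, and learning graphical models, among other tasks (Talvitie et al. 2018).

Exact counting is #P-complete (Brightwell and Winkler 1991). It is tractable for series–parallel posets (Möhring 1989), for trees (Atkinson 1990), and when the width or the treewidth of the cover graph is bounded (De Loof, De Meyer, and De Baets 2006; Kangas et al. 2016). For general posets, recent preprints improve on the classical $2^n$ bound (Oka 2026) and announce a subexponential one (Tandon 2026). Markov chain methods give approximations in polynomial time, recently in $\tilde O(n^4)$ time for fixed accuracy (Wang 2026).

Talvitie et al. (2018) found that a different approach outperformed the Markov chain schemes they tested by orders of magnitude. Their *adaptive relaxation Monte Carlo* (ARMC) removes constraints from $P$ until the resulting relaxation $R$ can be solved by dynamic programming. It then samples linear extensions of $R$ and records how many also extend $P$. The expected number of samples per success is $\ell(R)/\ell(P)$, which we call the *overhead* of $R$. They suggested that a better choice of $R$ could improve the scheme substantially, and they called for an analysis of tree and series–parallel relaxations.

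In this work we settle the order of the exponent in the worst-case overhead, for these classes and much larger ones. The lower bounds allow unlimited time for choosing $R$. The table shows the overhead of the best relaxation of the worst $n$-element poset; $c$ and $C$ are positive constants.

| Permitted relaxations | Lower bound | Upper bound |
|---|---|---|
| Cover graph is a forest | $(c\log n)^n$ | $(C\log n)^n$ |
| Series–parallel, or any fixed hereditary class with $2^{O(n\log n)}$ members that contains the disjoint unions of chains | $(c\sqrt{\log n})^n$ | $(C\log n)^n$ |
| Solvable by the reduction rules with $2^k$ subproblems, $\log n+2\le k\le n/2$ | $(c\sqrt{\log(n/k)})^n$ | $(C\log(n/k))^n$ |

In the second row, $c$ depends on the class. The third row shows that a *subexponential* dynamic programming phase forces a *superexponential* sampling phase. Its lower bound persists if subproblems of width or treewidth up to $k$ are solved for free. In terms of the height $h$, the bounds match up to the constant in the base: all three rows become $(\Theta(\log h))^n$ once $n$, respectively $n/k$, is large enough in terms of $h$.

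The closest earlier work concerns entropy. Kahn and Kim (1995) showed that a convex program determines $\ell(P)$ within a factor of $e^n$. Cardinal et al. (2010; 2013) compared this program with greedy colorings and chain partitions. Our upper bounds are variants of their analysis, and a loss of the present kind was already known for colorings. Our contribution is to show that the loss survives in far richer classes. Unlike chain partitions, these classes can combine wide and narrow layers, and they may contain subposets of almost linear treewidth.

Section 2 fixes the notation and recalls the entropy bounds. Section 3 proves the upper bounds. Section 4 constructs the hard posets, and Section 5 derives the three lower bounds. Each numbered statement follows the argument that proves it.

## 2 Preliminaries

Let $P=(A,\prec)$ be a poset on $n$ elements. A pair $u\prec v$ is a *constraint*, with *lower end* $u$ and *upper end* $v$. A *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable ones. Their maximum sizes are the *height* and the *width* of $P$. The *cover graph* consists of the constraints not implied by transitivity. We write $P[Y]$ for the subposet induced by $Y\subseteq A$, and $\ell(Y)$ for $\ell(P[Y])$.

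A poset $R$ on $A$ is a *relaxation* of $P$, and $P$ is an *extension* of $R$, if every constraint of $R$ belongs to $P$. Let $\rho=\ell(R)/\ell(P)$ be the overhead. With probability above $1/2$, fewer than $\rho/2$ uniform linear extensions of $R$ include none of $P$. The zero–one Monte Carlo estimate of $\ell(P)$ is then zero. Conversely, $O(\rho)$ samples give constant relative error with high constant probability.

We write $\log$ for the binary logarithm.

### Reduction Rules

The dynamic programming algorithms we consider use three familiar identities. Suppose $F\subseteq A$ is partitioned into nonempty sets $F_1$ and $F_2$. If no constraint joins the two sets, then

$$\ell(F)=\binom{|F|}{|F_1|}\ell(F_1)\,\ell(F_2). \tag{1}$$

If all of $F_1$ precedes all of $F_2$, then

$$\ell(F)=\ell(F_1)\,\ell(F_2). \tag{2}$$

For any nonempty $F$,

$$\ell(F)=\sum_{x\in\min F}\ell(F\setminus\{x\}). \tag{3}$$

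We also allow the dual of (3), which removes a maximal element.

A *derivation* is a family of subsets of $A$, called *subproblems*, that includes $A$. Each subproblem is either *terminal* or is assigned a rule whose right-hand side involves only members of the family. Terminal subproblems are singletons unless we say otherwise. The *size* of a derivation is its number of subproblems.

The cached computation in ARMC is a derivation, once each split into components is written as a sequence of two-way splits. A poset is *series–parallel* if it has a derivation that uses only (1) and (2).

### Weight Bounds

Call positive weights on $A$ *chain-feasible* if every chain has total weight at most 1, and *antichain-feasible* if every antichain does. We recall three facts about such weights (Kahn and Kim 1995; Brightwell and Tetali 2003).

The *chain polytope* consists of the nonnegative vectors whose sum on every chain is at most 1. Its volume is $\ell(P)/n!$ (Stanley 1986). If $a$ is chain-feasible, the polytope contains the box $\prod_v[0,a_v]$, which gives part (a) below. Part (b) follows by induction from rule (3), because the minimal elements form an antichain.

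For part (c), let $a$ maximize $\sum_v\ln a_v$ over the chain polytope. The indicator vector of an antichain $Y$ lies in the polytope. The derivative from $a$ towards that vector is therefore nonpositive, which says that $\sum_{v\in Y}1/a_v\le n$.

**Lemma 1.** *Let $P$ be a poset on $n$ elements.*

*(a) If $a$ is chain-feasible, then $\ell(P)\ge n!\prod_v a_v$.*

*(b) If $b$ is antichain-feasible, then $\ell(P)\le\prod_v b_v^{-1}$.*

*(c) There is a chain-feasible $a$ for which the weights $1/(na_v)$ are antichain-feasible.*

## 3 Chain Relaxations

We begin with the relaxations that give our upper bounds. All of them can be found in polynomial time.

### Greedy Chains

Repeatedly remove a longest chain from $P$, obtaining chains $C_1,C_2,\ldots$ of nonincreasing size. Let $R$ keep only the constraints inside these chains, so that $\ell(R)=n!/\prod_i|C_i|!$.

We bound the overhead by the dual fitting argument of Chvátal (1979). Let $h$ be the height of $P$, and let $c_v$ be the size of the greedy chain containing $v$. List any chain of $P$ as $v_1,\ldots,v_t$ in order of removal. When the greedy chain containing $v_i$ was chosen, the elements $v_i,\ldots,v_t$ were all available. Hence $c_{v_i}\ge t-i+1$, and so $\sum_i1/c_{v_i}\le1+\ln h$.

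The weights $a_v=1/(c_v(1+\ln h))$ are thus chain-feasible. Lemma 1(a) and the inequality $c!\ge(c/e)^c$ give

$$\frac{\ell(R)}{\ell(P)}\le(1+\ln h)^n\prod_i\frac{|C_i|^{|C_i|}}{|C_i|!}\le\big(e(1+\ln h)\big)^n. \tag{4}$$

**Using a Budget.** Suppose we may spend $2^k$ subproblems, where $\log n+2\le k\le n$. Put $g=16(n/k)^2$. Let $A_1$ be the union of the greedy chains with more than $g$ elements, and let $A_2=A\setminus A_1$. Now let $R$ keep all constraints inside $A_1$, together with those inside the remaining chains.

Repeated use of rule (3) on $A_1$ produces only sets that meet each of its chains in a final segment. For $c>g$ we have $\log(1+c)\le2\sqrt c\le2c/\sqrt g$, so there are at most $2^{2n/\sqrt g}=2^{k/2}$ such sets. Splitting off and reducing the remaining chains takes at most $2n$ further subproblems. The total is at most $2^k$.

The product of the chain polytopes of $P[A_1]$ and $P[A_2]$, scaled by $1/2$, lies in the chain polytope of $P$. Comparing volumes gives

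$$\binom{n}{|A_1|}\ell(A_1)\,\ell(A_2)\le2^n\ell(P).$$

The poset $P[A_2]$ has height at most $g$, and the remaining chains form a greedy partition of it. Applying (4) to $P[A_2]$ and rule (1) to $R$ bounds the overhead.

**Proposition 1.** *Let $P$ have $n$ elements and height $h$. Then $P$ has a relaxation into disjoint chains with overhead at most $(e(1+\ln h))^n$. For $\log n+2\le k\le n$, it also has a relaxation that admits a derivation of size at most $2^k$ and has overhead at most $\big(2e(1+2\ln(4n/k))\big)^n$.*

### Adding Constraints Instead

For comparison, approximating a poset from the other side costs only a constant per element. Take $a$ from Lemma 1(c), so that $\ell(P)\le\prod_v na_v$ by Lemma 1(b). Following Cardinal et al. (2013), give $v$ the interval $(s_v,s_v+a_v)\subseteq(0,1)$, where $s_v$ is the largest weight of a chain of predecessors of $v$. Shrink this interval to an open dyadic interval of length at least $a_v/4$.

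Let $u$ precede $v$ in a new poset $E$ if the interval of $u$ lies to the left of that of $v$. Then $E$ extends $P$. It is series–parallel: the elements with interval $(0,1)$ are isolated, rule (2) separates the two halves of $(0,1)$, and the same holds recursively in each half. The interval lengths are chain-feasible for $E$, so $\ell(E)\ge n!\prod_v(a_v/4)$.

**Proposition 2.** *Every $n$-element poset $P$ has a series–parallel extension $E$ with $\ell(P)/\ell(E)\le(4e)^n$.*

The next two sections show that relaxations admit no such bound.

## 4 Hard Instances

Our posets repeatedly widen and then narrow abruptly. A good relaxation would have to keep many elements of wide layers between pairs of elements of narrow layers. We first make this requirement precise. We then connect the layers at random, so that only complicated relaxations can meet it.

### The Construction

Fix integers $L\ge2$, $B\ge2$, and $m\ge1$, and put $D=B^{L-1}$. The *skeleton* $Q$ is a poset whose elements we call *nodes*. It has $L$ *stages*, each consisting of $m$ disjoint complete $B$-ary trees. A tree has *levels* $0,\ldots,L-1$, with the root at level 0, and every node precedes its children. Thus a tree has $D$ leaves and fewer than $2D$ nodes.

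Between consecutive stages we choose a *wiring*. This is a map from the leaves of one stage to the roots of the next, with exactly $D$ leaves mapped to each root. Every leaf precedes its image, and $Q$ is the transitive closure of these constraints.

The nodes comparable with a given node lie in at most $D^{L-1}$ trees of each stage. Hence each node is equal to or comparable with at most $\Delta$ nodes, where

$$\Delta=2LD^L\le B^{L^2}. \tag{5}$$

We obtain $P$ by replacing each node of level $j$ by a chain of $B^{L-1-j}$ elements, which inherit its relations to other nodes. Each level of each stage then contributes $mD$ elements. So $P$ has $N=L^2mD$ elements, and its height is less than $2LD\le B^{2L}$.

Give each node of level $j$, and each element replacing it, the weight $b_v=1/(mB^j)$. Write $b(Y)$ for the total weight of a set $Y$.

Consider a walk that starts at a uniformly random root of the first stage, moves to uniformly random children, and follows the wirings. It is uniformly distributed on every level of every stage. It therefore defines a random chain of $P$ that contains each element $v$ with probability $b_v$. A chain meets an antichain at most once, so $b$ is antichain-feasible. By Lemma 1(b),

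$$\ell(P)\le\prod_v b_v^{-1}. \tag{6}$$

### Sparse Relaxations

A *transversal* $T$ contains one element from the chain of each node. We identify $P[T]$ with $Q$, so that a relaxation $R$ of $P$ induces a relaxation $R[T]$ of $Q$.

Let $X$ be a set of nodes of a common level $j$, possibly in different stages. A node $z$ of higher level is *enclosed* by $X$ if

$$x\prec z\prec y\quad\text{in }R[T]$$

for some $x,y\in X$ with $x$ in the same stage as $z$. We call $x$ and $y$ *witnesses* for $z$. The relaxation $R$ is *$d$-sparse* if, for every transversal, every such set $X$ encloses at most $d|X|$ nodes of each higher level.

Suppose that $R$ is $d$-sparse and $B\ge2d+1$. We show that its overhead is large.

**Heavy Antichains.** Fix a transversal and a set $U$ of nodes. Let $U_j$ consist of the nodes of $U$ at level $j$. Delete from $U$, simultaneously, every node enclosed by some $U_j$. The deleted weight is at most

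$$\sum_j\sum_{i\ge1}\frac{d|U_j|}{mB^{j+i}}=\frac{d}{B-1}\,b(U)\le\frac{b(U)}2.$$

Consider a chain of $R[T]$ among the surviving nodes. We claim that each member $x$ is either the last member in its stage or the last member at its level. Otherwise, $x$ is followed by some $z$ in the same stage and by some $y$ at the same level. Then $z$ has a higher level than $x$, and $y$ lies in a later stage. Thus $x\prec z\prec y$, and $z$ would have been deleted.

Every surviving chain therefore has at most $2L$ members. The survivors can be partitioned into $2L$ antichains (Mirsky 1971), and so

$$U\text{ contains an antichain of }R[T]\text{ of weight at least }\frac{b(U)}{4L}. \tag{7}$$

**From Antichains to Counts.** By Lemma 1(a) and (c), there are weights $\beta$, antichain-feasible for $R$, with $\ell(R)\ge e^{-N}\prod_v\beta_v^{-1}$. Put $\lambda_v=\beta_v/b_v$. Together with (6), this gives

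$$\frac{\ell(R)}{\ell(P)}\ge e^{-N}\prod_v\lambda_v^{-1}. \tag{8}$$

For $\tau>0$, let $W=\{v:\lambda_v\ge\tau\}$. An antichain of $R$ inside $W$ has $b$-weight at most $1/\tau$. By (7), every transversal satisfies $b(W\cap T)\le4L/\tau$.

Now choose $T$ uniformly at random. An element of level $j$ is selected with probability $B^{j}/D$, so its expected contribution to the weight is $1/(mD)=L^2/N$. Taking expectations gives $|W|\le4N/(L\tau)$.

The $i$th largest of the values $\lambda_v$ is thus at most $4N/(Li)$. Consequently,

$$\prod_v\lambda_v\le\frac{(4N/L)^N}{N!}\le\Big(\frac{4e}{L}\Big)^N.$$

By (8), the overhead is at least $(L/(4e^2))^N\ge(L/30)^N$.

**Padding.** To obtain exactly $n$ elements, take $m=\lfloor n/(L^2D)\rfloor$ and add $n-N$ isolated elements. They are isolated in every relaxation, so by rule (1) they do not change the overhead. They also play no role in the definition of sparsity. If $m\ge L$, then $n-N\le n/L$. Since $L^{1/L}<3/2$, we get $(L/30)^N\ge(L/45)^n$.

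**Proposition 3.** *Let $B\ge2d+1$ and $m=\lfloor n/(L^2D)\rfloor\ge L$. For any wirings, the padded poset has $n$ elements and height less than $B^{2L}$, and each of its $d$-sparse relaxations has overhead at least $(L/45)^n$.*

### Random Wirings

Enclosed nodes can be counted by counting leaves. Let $z$ have witnesses $x$ and $y$. Then $x$ and $z$ lie in the same tree, while $y$ lies in a later stage. So that tree has a leaf $f$ with $z\preceq f\prec y$ in $Q$. Choose one such $f$ and call it the *exit* of $z$. Distinct nodes of the same level have distinct exits.

Give every root $D$ sockets. Choose each wiring, independently, as a uniformly random bijection between the $M=mD$ leaves of a stage and the $M$ sockets of the next. Fix distinct leaves $f_1,\ldots,f_r$ and sets of nodes $Y_1,\ldots,Y_r$. We bound the probability that every $f_i$ has a successor in $Y_i$. It is zero if some $f_i$ is in the last stage.

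Otherwise, reveal the wirings from last to first. When we reach the stage of $f_i$, the sockets that would give it a successor in $Y_i$ are already determined. There are at most $|Y_i|D^L$ of them. The probability that $u$ specified leaves of this stage receive $u$ specified sockets is at most $(M-u)!/M!\le(e/M)^u$. Summing over the sockets and multiplying over the stages, each $f_i$ contributes a factor of at most $e|Y_i|D^L/M\le|Y_i|\Delta/m$.

**Lemma 2.** *Under random wirings, the probability that distinct leaves $f_1,\ldots,f_r$ have successors in $Y_1,\ldots,Y_r$, respectively, is at most $\prod_i(|Y_i|\Delta/m)$.*

## 5 Lower Bounds

By Proposition 3, it suffices to find wirings under which every permitted relaxation is sparse. We do so for trees, for dynamic programming, and for hereditary classes.

### Trees

Suppose the cover graph of $R$ is a forest when directions are ignored. Fix a transversal, and let $Z$ be the set of nodes of one level enclosed by a set $X$. For each $z\in Z$, choose witnesses $x_z,y_z$ and a directed path in the cover graph from $x_z$ through $z$ to $y_z$. Delete the arc on which this path leaves $z$. This deletes $|Z|$ distinct arcs, all with tails in $Z$.

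The path from $x_z$ to $z$ stays within one stage. It contains no other member of $Z$, because the members of $Z$ in one stage are incomparable. Hence every $z\in Z$ remains connected to $X$. From the head of a deleted arc, the chosen path continues along undeleted arcs until it reaches $X$ or $Z$. So the head also remains connected to $X$.

The deleted arcs therefore join components that meet $X$, and there are at most $|X|$ such components. These arcs form a forest on those components, so $|Z|\le|X|$. Thus $R$ is 1-sparse, whatever the wirings.

Take $B=3$, and wire all leaves of the $i$th tree of each stage to the $i$th root of the next. The resulting poset is series–parallel, and Proposition 3 applies.

**Theorem 1.** *For all integers $L\ge2$ and $n\ge L^33^L$, there is a series–parallel poset with $n$ elements and height less than $3^{2L}$ for which every relaxation whose cover graph is a forest has overhead at least $(L/45)^n$.*

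With Proposition 1, the worst-case overhead of forests is therefore $(\Theta(\log n))^n$.

### Dynamic Programming

We isolate one property shared by small derivations, small width, and small treewidth. For a set $Y$ of elements of $R$, let $\Delta_Y$ be the largest number of elements of $Y$ equal to or comparable with a single element of $Y$. A partition of $Y$ into two parts is *balanced* if each part has at most $2|Y|/3$ elements.

We call $R$ *$k$-separable* if every set $Y$ with $|Y|\ge2$ has a balanced partition crossed by at most $k\Delta_Y^4$ constraints. This property is inherited by induced subposets.

**Width and Treewidth.** Call two constraints *related* if an end of one is equal to or comparable with an end of the other. A constraint inside $Y$ is related to at most $2\Delta_Y^2$ constraints inside $Y$, itself included. If there is any such constraint, then $\Delta_Y\ge2$ and $2\Delta_Y^2\le\Delta_Y^4$. To prove $k$-separability, it thus suffices to find a balanced partition that is not crossed by $k+1$ pairwise unrelated constraints.

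If $R$ has width at most $k$, any balanced partition will do, since the lower ends of unrelated constraints form an antichain.

Suppose instead that the cover graph has treewidth less than $k$. Then it has a set of at most $k$ vertices whose removal leaves at most $|Y|/2$ elements of $Y$ in each component (Robertson and Seymour 1986). Regard each removed vertex as a further component, and group the components into a balanced partition of $Y$. Every crossing constraint is implied by a directed path that meets a removed vertex. Two constraints whose paths share a vertex are related. So at most $k$ crossing constraints are pairwise unrelated.

**Derivations.** Suppose $R$ has a derivation of size at most $2^k$, where $k\ge1$ is an integer. Allow its terminal subproblems to induce arbitrary $k_0$-separable posets. Fix $Y$ with $|Y|\ge2$, and write $\delta=\Delta_Y$. We find a good partition by following a random path through the derivation, in the spirit of lower bounds for read-once branching programs (Razgon 2014).

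For a subproblem $F$, the constraints between $Y\cap F$ and $Y\setminus F$ are of two types, according to which end lies in $F$. Say that $F$ is *aligned* with a linear order of $Y$ if, within each type, all lower ends come before all upper ends.

Draw independent uniform numbers $\xi_y\in[0,1]$ for $y\in Y$. Let $I_v$ consist of $v$ and its predecessors in $Y$. Sort $Y$ by the keys $\max_{y\in I_v}\xi_y$, breaking ties by a fixed linear extension. The result is a linear extension of $R[Y]$.

Suppose more than $8k\delta^4$ constraints join $Y\cap F$ and $Y\setminus F$. Then more than $4k\delta^4$ have the same type. For a given $v$, at most $\delta^3$ constraints $u'\prec v'$ inside $Y$ have $I_{v'}\cap I_v\ne\emptyset$. We can therefore greedily select $4k\delta$ constraints $u\prec v$ of that type whose sets $I_v$ are pairwise disjoint.

Group the selected constraints into $2k\delta$ pairs. For a pair $u\prec v$ and $u'\prec v'$, the number $\xi_u$ exceeds the key of $v'$ with probability at least $1/(\delta+1)\ge1/(2\delta)$. In that event $v'$ comes before $u$, and $F$ is not aligned. These events are independent across pairs, so $F$ is aligned with probability at most $e^{-k}$.

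Since $2^ke^{-k}<1$, there is a linear extension of $R[Y]$ for which every aligned subproblem has at most $8k\delta^4$ crossing constraints. Complete it to a linear extension $\pi$ of $R$; a linear extension of an induced subposet can always be completed in this way.

Now start from $F=A$. While $F$ is not terminal and $|F\cap Y|>2|Y|/3$, move to a smaller subproblem:

- Under rule (1) or (2), keep a part that contains at least half of $F\cap Y$.
- Under rule (3), remove the first element of $F$ in $\pi$. Under its dual, remove the last.

Each step keeps at least half of $F\cap Y$, so the final subproblem $F$ satisfies $|F\cap Y|>|Y|/3$.

This final subproblem is aligned. Indeed, suppose $u\notin F$ and $u\prec v$ for some $v\in F$. Then $u$ was discarded at a step that kept $v$. That step used rule (2), with $u$ in the lower part, or rule (3). In both cases $u$ comes before all of $F$ in $\pi$. The other type of constraint is symmetric.

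If $|F\cap Y|\le2|Y|/3$, then $F\cap Y$ and its complement form a balanced partition of $Y$. Otherwise $F$ is terminal. We then apply $k_0$-separability to $F\cap Y$, and separate the larger of its two parts from the rest of $Y$. That part has between $|Y|/3$ and $2|Y|/3$ elements. In either case, at most $(8k+k_0)\delta^4$ constraints cross the partition.

**Lemma 3.** *Let $k\ge1$ be an integer. A poset is $k$-separable if its width is at most $k$ or its cover graph has treewidth less than $k$. It is $(8k+k_0)$-separable if it has a derivation of size at most $2^k$ whose terminal subproblems are $k_0$-separable. For singleton terminals one may take $k_0=0$.*

**Small Sets.** We return to the skeleton, now with $B=7$ and $m\ge72k\Delta^8$. Put $s=m/(6\Delta^4)$. Call a nonempty set $X$ of nodes *bad* if at least $2|X|$ leaves of the trees meeting $X$ have a successor in $X$.

There are at most $\Delta m$ nodes, and $D^2\le\Delta/4$. By Lemma 2, the probability that some set of size $t\le s$ is bad is at most

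$$\binom{\Delta m}{t}\binom{Dt}{2t}\Big(\frac{t\Delta}{m}\Big)^{2t}\le\Big(\frac{e^3D^2\Delta^3t}{4m}\Big)^t\le\Big(\frac{2\Delta^4t}{m}\Big)^t\le3^{-t}.$$

These bounds sum to less than 1, so we may fix wirings with no bad set of size at most $s$. By counting exits, a set $X$ of at most $s$ nodes of one level then encloses at most $2|X|$ nodes of each higher level, in any relaxation.

**Large Sets.** Let $R$ be a $k$-separable relaxation, and fix a transversal. Let $Z$ be the set of nodes of one level enclosed by a set $X$ of any size, and fix witnesses for each $z\in Z$.

Split $X\cup Z$ recursively by balanced partitions until every piece has at most $s$ nodes. If any split occurs, all final pieces have more than $s/3$ nodes. Hence there are at most $3(|X|+|Z|)/s$ splits. Each cuts at most $k\Delta^4$ constraints, so the total number of constraints cut is at most

$$\frac{18k\Delta^8}{m}\,(|X|+|Z|)\le\frac{|X|+|Z|}{4}.$$

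By the bound for small sets, at most $2|X|$ nodes of $Z$ share a piece with both of their witnesses. Every other node of $Z$ accounts for a distinct cut constraint. Therefore

$$|Z|\le2|X|+\frac{|X|+|Z|}{4},$$

which gives $|Z|\le3|X|$. Thus $R$ is 3-sparse, and Proposition 3 applies with $B=7$.

Finally, $72L^2D\le7^{L^2}$ for $L\ge2$. By (5), the condition $m\ge72k\Delta^8$ therefore holds whenever $n\ge k\,7^{9L^2}$.

**Theorem 2.** *For all integers $L\ge2$, $k\ge1$, and $n\ge k\,7^{9L^2}$, there is a poset with $n$ elements and height less than $7^{2L}$ for which every $k$-separable relaxation has overhead at least $(L/45)^n$.*

We apply the theorem in two ways. By Lemma 3, a poset with a derivation of size at most $2^k$ is $(9k+1)$-separable, even if its terminal subproblems may have width or treewidth up to $k$. Taking the largest admissible $L$ then gives part (a) below; when no $L\ge2$ is admissible, the lower bound is trivial for small enough $c$. Taking $L=\lfloor\frac12\log_7h\rfloor$, for which $7^{9L^2}\le h^{\log h}$, gives part (b). Both upper bounds come from Proposition 1, since disjoint unions of chains are 2-separable.

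**Corollary 1.** *There are constants $c,C>0$ for which the following hold.*

*(a) Let $k$ be an integer with $\log n+2\le k\le n/2$, and permit the relaxations that have a derivation of size at most $2^k$. The worst-case optimal overhead over $n$-element posets is between $(c\sqrt{\log(n/k)})^n$ and $(C\log(n/k))^n$. The same holds if terminal subproblems may have width at most $k$ or a cover graph of treewidth at most $k$.*

*(b) Let $h,k\ge2$ be integers and $n\ge k\,h^{\log h}$, and permit all $k$-separable relaxations. The worst-case optimal overhead over $n$-element posets of height at most $h$ is between $(c\log h)^n$ and $(C\log h)^n$.*

In particular, no way of balancing the two phases of ARMC makes it subexponential. With $L=90$, Theorem 2 gives posets of bounded height for which every relaxation either needs $2^{\Omega(n)}$ subproblems or has overhead at least $2^n$.

### Hereditary Classes

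A new tractable class might be solved by methods unrelated to separators. Our last bound assumes nothing about the algorithm. A class $\mathcal C$ of posets is *hereditary* if it is closed under isomorphism and under taking induced subposets. Suppose that, for an integer $q\ge1$,

$$\mathcal C\text{ has at most }n^{qt}\text{ members on the set }\{1,\ldots,t\},\quad\text{for all }1\le t\le n. \tag{9}$$

Put $d=2q+4$ and $B=2d+1$, and assume $n\ge B^{8L^2}$. Then $n\ge\Delta^8$, and $m=\lfloor n/(L^2D)\rfloor$ is at least $n/(2L^2D)\ge L$. Hence

$$\frac{eD\Delta^2}{m}\le\frac{2eL^2D^2\Delta^2}{n}\le\frac{\Delta^4}{n}\le n^{-1/2}. \tag{10}$$

Suppose some relaxation $R\in\mathcal C$ is not $d$-sparse. Then, for some transversal, a set $X$ of $t\ge1$ nodes encloses more than $dt$ nodes of one level. Take $dt$ of them, and record their witnesses and exits. This yields a *certificate* with three parts:

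1. A set $X$ of $t$ nodes.
2. A poset $S\in\mathcal C$ on $X$ in which every node has at most $\Delta$ successors. Here $S$ is the poset induced by $R$.
3. A set of $dt$ triples $(x,y,f)$, where $x\prec y$ in $S$ and $f$ is a leaf of the tree of $x$. The leaves $f$ are distinct.

The certificate is *realized* if $f\prec y$ in $Q$ for each of its triples. The certificate obtained from $R$ is realized.

The set of possible certificates does not depend on the wirings. There are at most $n^t$ choices of $X$ and at most $n^{qt}$ choices of $S$. Given these, there are at most $t\Delta D$ possible triples, and so at most $(e\Delta D)^{dt}$ choices for the third part.

By Lemma 2, random wirings realize a fixed certificate with probability at most $(\Delta/m)^{dt}$. By (10), the probability that any certificate is realized is at most

$$\sum_{t\ge1}\bigg(n^{q+1}\Big(\frac{eD\Delta^2}{m}\Big)^d\bigg)^t\le\sum_{t\ge1}n^{-t}<1.$$

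For some wirings, then, every relaxation in $\mathcal C$ is $d$-sparse, and Proposition 3 applies.

**Theorem 3.** *Let $L\ge2$, $q\ge1$, and $n\ge(4q+9)^{8L^2}$ be integers, and let $\mathcal C$ be a hereditary class satisfying (9). There is a poset with $n$ elements and height less than $(4q+9)^{2L}$ for which every relaxation in $\mathcal C$ has overhead at least $(L/45)^n$.*

Taking $L$ as large as possible gives overhead at least $\big(c\sqrt{\log n/\log(2q)}\big)^n$ for an absolute constant $c>0$.

Posets of *dimension* at most $q$, which are the intersections of $q$ linear orders, satisfy (9). Series–parallel posets have dimension at most 2. More generally, any fixed hereditary class with $2^{O(t\log t)}$ members on $t$ elements satisfies (9) with a constant $q$. For such a class the worst-case overhead is $2^{\Omega(n\log\log n)}$. On posets of height at most $h$ it is $(\Omega(\log h))^n$ once $n$ is large enough. The overhead remains superexponential for every hereditary class with $2^{t^{1+o(1)}}$ members on $t$ elements, since then $q=n^{o(1)}$.

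## 6 Conclusions

We have determined the worst-case cost of relaxation Monte Carlo up to a constant factor in the exponent. Trees, series–parallel posets, posets of bounded dimension, and derivations of subexponential size all require superexponentially many samples on some inputs. The obstacle is that good tractable relaxations do not exist, so a better search strategy cannot remove it. It is specific to removing constraints, since Proposition 2 always finds a series–parallel extension within a single-exponential factor.

These are worst-case results with large constants, and they do not conflict with the observed speed of ARMC on a few hundred elements. They concern sampling directly from a relaxation. They do not restrict schemes that move from a relaxation to the input through intermediate distributions (Talvitie and Koivisto 2024), nor do they bound the running time of general exact algorithms.

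One gap remains. The overhead per element is determined up to a constant factor for forests, and in terms of the height. For series–parallel relaxations in terms of $n$ alone, we have only placed it between orders $\sqrt{\log n}$ and $\log n$. Which is correct? It would also be interesting to know whether the lower bounds extend to algorithms that choose a different relaxation in each branch of the dynamic program.
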